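# Perfect prediction in multi-scale lead-lag models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-scale lead-lag model of Hayashi and Koike, every log-price is a Brownian motion and every dyadic frequency band has its own correlation and lag. We ask when the prices jointly determine their own future, assuming bounded lags and continuous, noiseless observation. For any number of assets we find an explicit critical horizon $T_*$, which is finite only if the correlation matrices degenerate rapidly at fine scales. Conditional full support holds on shorter horizons, while any longer window reveals the entire path of a lagged portfolio. For two assets, $T_*$ is also the threshold for arbitrage under proportional costs, and a longer window determines both paths at all times unless the model asymptotically has a single lag, in a sense made precise. We also treat the bivariate model with finite resolution. If its perfectly correlated bands keep changing their parameters and the window exceeds the lags, the prediction variance at any fixed future date has the exact order of the resolution. The case $T=T_*$ is left open.

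*Keywords*: Arbitrage; Brownian motion; Conditional full support; Gap theorem; Lead-lag effect; Multiscale modeling.

## 1 Introduction

Hoffmann, Rosenbaum and Yoshida [11] modeled the delay between two assets in continuous time by a single lag. Hayashi and Koike [8] allowed the lag to depend on the time scale. Their log-prices $B^1,B^2$ are jointly Gaussian Brownian motions with cross-spectral density
$$f(\lambda)=\sum_{j\ge0}R_je^{-i\theta_j\lambda}1_{\Lambda_j}(\lambda),\qquad \Lambda_j=\{\lambda:2^j\pi<|\lambda|\le2^{j+1}\pi\},\tag{1}$$
where $R_j\in[-1,1]$. Estimation of the lags is studied in [8, 10].

Neither price can be predicted from its own past. We ask whether the pair can. With a single lag, the leader keeps producing new randomness even at perfect correlation. With scale-dependent lags this can fail completely. Take $R_j=1$ and $\theta_j=2^{-j}$, so that each Littlewood–Paley layer is delayed in proportion to its own time scale. We show that the path of the pair on any interval, however short, then determines both paths on the whole real line.

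The closest earlier result is [9, Proposition 3.3]. It proves conditional full support (CFS), and hence absence of arbitrage under frictions, when
$$\int_{\lambda_0}^\infty\lambda^{-2}\log(1-|f(\lambda)|)\,d\lambda>-\infty\quad\text{for some }\lambda_0>0.\tag{2}$$
It does not address necessity, or what happens when (2) fails. Other sufficient conditions for CFS appear in [4, 6, 16], and its link with transaction costs is due to [7]; see also [1].

For a scalar process, prediction from a finite window is the type problem of Krein [5], solved by Poltoratski [17]. For vector processes, the classical theory concerns mainly the infinite past [19]. It is also classical that a function and its Hilbert transform cannot both vanish on an interval unless they are zero, so $f=-i\operatorname{sgn}\lambda$ gives a perfectly predictable pair. To our knowledge, no criterion was known for model (1).

For bounded lags and any number of assets, we determine the critical horizon for CFS (Theorem 1). In particular, within (1), condition (2) is necessary for CFS on all horizons. For two assets we decide exactly when a window beyond that horizon determines everything (Theorem 2). We then find the order of the prediction error in the finite-resolution asymptotics of [8], for perfectly correlated bands with varying parameters (Theorem 3).

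Beurling's gap theorem [14, Chapter VII] and its extension in [17, Section 4.3] concern one function whose spectrum is small on many long intervals. In (1), each band makes a *different* combination of the prices small, so these theorems do not apply. Our main tool is a gap theorem for such varying combinations (Proposition 1). It removes the unknown coefficients with Wronskians, a device familiar from Cartan's work [3], and handles the lags with the Łojasiewicz inequality.

Section 2 describes the model, Section 3 states the results and Section 4 gives examples. After a summary in Section 5, all proofs follow in Section 6.

## Notation

We write $\hat p(\lambda)=\int p(t)e^{-i\lambda t}dt$ and $\mathcal Lp(z)=\int p(t)e^{-zt}dt$. The norms of $L^2(\mathbb R)$ and $L^2(P)$ are $\|\cdot\|$ and $\|\cdot\|_2$. Constants $C$ may change from line to line and never depend on the band index $j$.

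## 2 The model and its critical horizon

### 2.1 Several assets

For each $j\ge0$, let $\Sigma_j$ be a real $d\times d$ correlation matrix and $\vartheta_j\in\mathbb R^d$ a vector of lags. **Throughout, $\sup_j|\vartheta_j|<\infty$.** Put $D_j(\lambda)=\operatorname{diag}(e^{i\vartheta_j^a\lambda})_{a=1}^d$.

Let $(B_t)_{t\in\mathbb R}$ be the continuous centered Gaussian process with $B_0=0$ whose integrals $B(p)=\sum_a\int p_a\,dB^a$, for $p\in L^2(\mathbb R;\mathbb R^d)$, satisfy
$$2\pi E[B(p)^2]=\int_{-\pi}^{\pi}|\hat p|^2d\lambda+\sum_{j\ge0}\int_{\Lambda_j}|\Sigma_j^{1/2}D_j\hat p|^2d\lambda.\tag{3}$$
Each coordinate is a two-sided Brownian motion. Model (1) is the case $d=2$ with $\Sigma_j^{12}=R_j$ and $\vartheta_j=(0,\theta_j)$.

Let $\mathcal F_T$ and $\mathcal H_T$ be the completed $\sigma$-field and the closed linear space generated by $(B_t)_{0\le t\le T}$. Define $\mathcal F_{\mathbb R}$ and $\mathcal H$ likewise from the whole path.

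A subvector $Y$ of $B$ has *CFS on $[0,T]$* if the following holds for each $t\in[0,T)$. Almost surely, the law of $(Y_s-Y_t)_{s\in[t,T]}$ given $\mathcal F_t$ has as its support all continuous paths starting from zero.

### 2.2 Flat sequences and limit relations

Put $\mu_j(x)=\min\{1,2^{-j}\log^+(1/x)\}$, with $\mu_j(0)=1$. We call a nonnegative sequence $(x_j)_{j\in\mathcal J}$ *flat* if
$$\sum_{j\in\mathcal J}\mu_j(x_j)=\infty.$$
Equivalently, every tail of $\sum_{j\in\mathcal J}2^{-j}\log^+(1/x_j)$ is infinite. This is the dyadic form of the series in [17, Section 4.3].

For $c\ne0$, let $\operatorname{sp}(c,\vartheta)=\max\{|\vartheta^a-\vartheta^b|:c^ac^b\ne0\}$ be the spread of the lags on the support of $c$. Define
$$\gamma_j(\ell)=\min\{c^\top\Sigma_jc:\ |c|=1,\ \operatorname{sp}(c,\vartheta_j)\le\ell\},$$
$$T_*=\inf\{\ell>0:(\gamma_j(\ell))_{j\ge0}\text{ is flat}\}\in[0,\infty].$$
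In model (1), $\gamma_j(\ell)$ equals $1-|R_j|$ if $|\theta_j|\le\ell$, and equals $1$ otherwise.

We call $(c,\vartheta)$ a *limit relation of width $\ell$* if there are unit vectors $(c_j)_{j\in\mathcal J}$ such that:

- $\operatorname{sp}(c_j,\vartheta_j)\le\ell$ for $j\in\mathcal J$;
- $(c_j^\top\Sigma_jc_j)_{j\in\mathcal J}$ is flat;
- $(c_j,\vartheta_j)\to(c,\vartheta)$ along $\mathcal J$.

No rate of convergence is required.

## 3 Prediction theory

**Theorem 1.** *Consider model (3) with bounded lags, and let $T>0$.*

*(a) If $T<T_*$, then $B$ has CFS on $[0,T]$.*

*(b) Let $(c,\vartheta)$ be a limit relation of width $\ell<T$, and put $Z_t=\sum_ac^aB^a_{t+\vartheta^a}$. Then $Z_t-Z_s\in\mathcal H_T$ for all $s,t\in\mathbb R$.*

*(c) If $T>T_*$, such a relation exists. Moreover, there are $0<t<t'<T$ and $b\in\mathbb R^d$ such that $b^\top(B_{t'}-B_t)$ is non-degenerate and $\mathcal F_t$-measurable. In particular, CFS fails on $[0,T]$.*

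See Sections 6.3 and 6.4 for the proof.

**Remark 1.** In model (1), $T_*=\infty$ exactly when $(1-|R_j|)$ is not flat, which is condition (2).

**Remark 2.** Part (b) does not follow from scalar prediction theory applied to $Z$. In the example of the introduction, $Z$ is proportional to $B^2-B^1$, whose spectral density on $\Lambda_j$ is $2-2\cos(2^{-j}\lambda)$. Its logarithmic integral converges, so $Z$ is not determined by its own past.

For two assets we can say whether any randomness remains. For $\epsilon\in\{-1,1\}$ and $\theta\in\mathbb R$, put
$$r_j(\epsilon,\theta)=\frac{1-|R_j|}{|R_j-\epsilon|+(\theta_j-\theta)^2}\in[0,1],\qquad \frac00:=1.$$
We call $(\epsilon,\theta)$ *persistent* if $(r_j(\epsilon,\theta))_{j\ge0}$ is not flat. When $|R_j|=1$ for all $j$, this means that $(R_j,\theta_j)=(\epsilon,\theta)$ for all large $j$.

**Theorem 2.** *Consider model (1) with bounded lags, and let $T_*<T<\infty$.*

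*(a) If no pair is persistent, then $\mathcal H_T=\mathcal H$, and hence $\mathcal F_T=\mathcal F_{\mathbb R}$.*

*(b) Otherwise the persistent pair $(\epsilon,\theta)$ is unique, and $|\theta|=T_*$. All increments of $B^2_{t+\theta}-\epsilon B^1_t$, $t\in\mathbb R$, belong to $\mathcal H_T$. The leader ($B^1$ if $\theta\ge0$, $B^2$ if $\theta\le0$) has CFS on every bounded horizon, with respect to the joint filtration.*

**Corollary 1.** *In model (1) with bounded lags, let $S^a=\exp B^a$ be bought at $kS^a$ and sold at $S^a/k$, where $k>1$. If $T<T_*$, the market has a consistent price system on $[0,T]$ for every $k$. If $T>T_*$, then for every $k$ it has an arbitrage that trades at only two deterministic dates.*

Both statements are proved in Section 6.5.

The asymptotic theory of [8] omits the scales finer than $\tau_J=2^{-J-1}$ and counts bands from the finest one:
$$f_J(\lambda)=\sum_{k=1}^{J+1}\bar R_ke^{-i\bar\theta_k\lambda}1_{\Lambda_{J-k+1}}(\lambda).\tag{4}$$
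Here $(\bar R_k,\bar\theta_k)_{k\ge1}$ is a fixed sequence. For each $J$ this model has $T_*=\infty$. Nevertheless, its prediction error can be as small as the variance of a single return at the finest resolution.

**Theorem 3.** *In model (4), let $\sup_k|\bar\theta_k|\le\delta<T$. Suppose that $|\bar R_k|=1$ for infinitely many $k$, and that $(\bar R_k,\bar\theta_k)$ is not eventually constant along these $k$. Then for every $t>T$ there is $C$ such that, for all $J$ and $a=1,2$,*
$$C^{-1}\tau_J\le\operatorname{Var}(B^a_t\mid\mathcal F_T)\le C\tau_J.$$

The proof occupies Section 6.6.

**Remark 3.** The variation across scales is essential. Suppose that $(\bar R_k,\bar\theta_k)\equiv(1,\theta)$ with $\theta\ge0$. Then (3) gives $E[B(q)^2]\ge\frac12\|q_1+q_2(\cdot+\theta)\|^2$, so $\operatorname{Var}(B^1_t\mid\mathcal F_T)\ge(t-T)/2$ for every $J$.

## 4 Examples

**Example 1.** Let $\theta_j=0$ and $R_j=(-1)^j$, so that every second Littlewood–Paley layer changes sign. Then $T_*=0$ and no pair is persistent, so every window determines both paths. The Haar construction of [8, Section 2.1] behaves differently. If every second Haar level changes sign, the coefficients supported in $[1/2,1]$ remain independent of the pair on $[0,1/2]$.

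**Example 2.** Let $R_j=1-\exp(-2^j/j^\beta)$ and $\theta_j=\theta+2^{-j}$ for $j\ge1$. If $\beta>1$, then $T_*=\infty$. If $0\le\beta\le1$, then $T_*=|\theta|$ and Theorem 2(a) applies, although no band is perfectly correlated. Replacing $\theta_j$ by $\theta$ moves the latter case to Theorem 2(b).

**Example 3.** Large pairwise correlations are not needed. Let $d\ge3$, $\vartheta_j\to0$ and
$$\Sigma_j=\frac{dI-s_js_j^\top}{d-1},$$
where each vector of $\{-1,1\}^d$ occurs infinitely often among the $s_j$. All pairwise band correlations are $\pm1/(d-1)$. Any $d-1$ of the assets, observed without the last one, have CFS on every horizon. However, each $(s/\sqrt d,0)$ with $s\in\{-1,1\}^d$ is a limit relation of arbitrarily small width. Hence $\mathcal F_T=\mathcal F_{\mathbb R}$ for every $T>0$.

## 5 Summary

With bounded lags, the multi-scale model passes at an explicit horizon from conditional full support to exact prediction. For two assets beyond that horizon, randomness survives only when a single lag persists across scales. We have not treated $T=T_*$, and for $d\ge3$ we have not identified all of $\mathcal F_T$. The results concern exact continuous records and make no claim about prediction from discrete or noisy data.

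## 6 Proofs

### 6.1 Preliminaries

**Lemma 1.** *Let $(x_j)_{j\in\mathcal J}$ be flat.*

*(i) Suppose $0\le y_j\le e^{2^j\delta_j}(x_j^\alpha+e^{-\kappa2^j})$, where $\alpha,\kappa>0$ and $\delta_j\ge0$ is summable. Then $(y_j)$ is flat. In particular, factors $C^{j+1}$ are allowed.*

*(ii) The sequence stays flat after the indices with $x_j>2^{-j}$ are deleted. It is flat on some part of any finite partition of $\mathcal J$.*

*(iii) Any bounded sequence $(\pi_j)_{j\in\mathcal J}$ in $\mathbb R^n$ converges along a subset on which $(x_j)$ is flat.*

*Proof.* For (i), put $\alpha'=\min\{\alpha,\kappa,1\}$ and note that $\mu_j(y_j)\ge\alpha'\mu_j(x_j)-\delta_j-2^{-j}$. Part (ii) follows from $\sum j2^{-j}<\infty$.

For (iii), compactness gives a point $\pi$ such that $\sum_{\pi_j\in O}\mu_j(x_j)=\infty$ for every neighborhood $O$ of $\pi$. Choose disjoint finite sets $\mathcal J_m$ on which $|\pi_j-\pi|<1/m$ and $\sum\mu_j(x_j)\ge1$, and take their union. ∎

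We use the standard cutoffs of [12, Section 1.3]. For an integer $N\ge1$ and $\eta>0$, let $\rho=\rho_{N,\eta}$ be the $N$-fold convolution of the uniform density on $[0,\eta/N]$. Put $L=2eN/\eta$. For $\operatorname{Re}\zeta\ge0$ and any bounded interval $I$, direct computation gives
$$|\mathcal L\rho(\zeta)|\le\min\{1,e^{-N}(L/|\zeta|)^N\},\qquad\int_{|\lambda|>L}|\widehat{1_I*\rho}|\,d\lambda\le4e^{-N}.\tag{5}$$

By (3), $\|B(p)\|_2\le\sqrt d\,\|p\|$. Thus each $\xi\in\mathcal H$ has a *density* $u\in L^2(\mathbb R;\mathbb R^d)$, defined by
$$E[\xi B(p)]=\int p\cdot u,$$
and $\|u\|\le\sqrt d\,\|\xi\|_2$. We have $\xi\perp\mathcal H_T$ exactly when $u=0$ on $[0,T]$.

Conversely, suppose $|\int p\cdot u|\le C\|B(p)\|_2$ for all $p$ supported in an interval $I$. By the Riesz theorem, $u$ then agrees on $I$ with a density.

**Lemma 2.** *(i) Let $\|\xi\|_2\le1$, let $u$ be its density, and let $c\in\mathbb R^d$. Then $w=\sum_ac^au_a(\cdot+\vartheta_j^a)$ satisfies $\|\hat w\|^2_{L^2(\Lambda_j)}\le2\pi c^\top\Sigma_jc$.*

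*(ii) Let $Y$ be a subvector of $B$. Suppose that, for each $t\in[0,T)$, the $Y$-coordinates of the densities of all $\xi\perp\mathcal H_t$ are dense in $L^2([t,T])$. Then $Y$ has CFS on $[0,T]$.*

*Proof.* (i) For real $\phi$ with spectrum in $\Lambda_j$, take $p_a=c^a\phi(\cdot-\vartheta_j^a)$. Then $\int\phi w=E[\xi B(p)]$ and $E[B(p)^2]=c^\top\Sigma_jc\,\|\phi\|^2$. Now optimize over $\phi$.

(ii) The conditional law is a translate of a centered Gaussian measure. Its Cameron–Martin space consists of the paths $s\mapsto E[\xi(Y_s-Y_t)]$ with $\xi\in\mathcal H$, $\xi\perp\mathcal H_t$. These are the primitives of the functions in the hypothesis, so they are uniformly dense among continuous paths starting from zero. The support of a centered Gaussian measure is the closure of its Cameron–Martin space [2, Theorem 3.6.1]. ∎

### 6.2 A gap theorem for varying combinations

Let $\mathcal A$ be the algebra of holomorphic functions on $\{\operatorname{Re}z>0\}$ that are bounded on $\{\operatorname{Re}z\ge x\}$ for every $x>0$. It is closed under differentiation. Put
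$$\Gamma_j=\{1+iy:4\cdot2^j\le y\le5\cdot2^j\},$$
and let $Q_j$ and $Q_j'$ be the closed neighborhoods of $\Gamma_j$ of radii $1/2$ and $1/4$.

**Lemma 3.** *Let $w\in L^2(\mathbb R)$ vanish on $[s,s+\eta]$, where $|s|\le K$. There are $C=C(K,\eta)$ and $\kappa=\kappa(\eta)>0$ such that*
$$\sup_{Q_j}|\mathcal L(w1_{(s,\infty)})|\le C\big(\|\hat w\|_{L^1(\Lambda_j)}+e^{-\kappa2^j}\|w\|\big).$$

*Proof.* Take $N=\lfloor\eta2^j/(6e)\rfloor$. If $N=0$, the bound follows from the Schwarz inequality. Otherwise let $\rho=\rho_{N,\eta}$ and $\chi(t)=\int_{-\infty}^{t-s}\rho$. Since $w1_{(s,\infty)}=\chi w$, Parseval's identity gives
$$\mathcal L(w1_{(s,\infty)})(z)=\frac1{2\pi}\int\hat w(\lambda)\frac{e^{-s\zeta}\mathcal L\rho(\zeta)}{\zeta}\,d\lambda,\qquad\zeta=z-i\lambda.$$
For $z\in Q_j$, the fraction is uniformly bounded. If also $\lambda\notin\Lambda_j$, then $|\zeta|\ge2^j/3\ge L$, so (5) bounds the fraction by $Ce^{-N}/|\zeta|$. Apply the Schwarz inequality to this part of the integral. ∎

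**Lemma 4.** *Let $E\subset\mathcal A$ be a finite-dimensional space with a norm $\|\cdot\|_E$. There is a summable sequence $\delta_j\ge0$ such that*
$$\|G\|_E\le e^{2^j\delta_j}\sup_{Q_j'}|G|\qquad(G\in E,\ j\ge0).$$
*In particular, a function $G\in\mathcal A$ vanishes if $(\sup_{Q_j}|G|)$ is flat.*

*Proof.* The Wronskian $W$ of a basis of $E$ is a nonzero element of $\mathcal A$. A nonzero bounded holomorphic function on a half-plane has a convergent logarithmic integral [14, Chapter III], so
$$\int\frac{\log^+(1/|W(1+iy)|)}{1+y^2}\,dy<\infty.$$
Let $z_j$ maximize $|W|$ on $\Gamma_j$, and put $\delta_j'=2^{-j}\log^+(1/|W(z_j)|)$. The part of the integral corresponding to $\Gamma_j$ is at least $\delta_j'/26$. Hence $\sum\delta_j'<\infty$.

Cramer's rule expresses the coordinates of $G$ through its derivatives at $z_j$. Together with Cauchy's estimates, it gives $\|G\|_E\le Ce^{2^j\delta_j'}\sup_{Q_j'}|G|$. The last assertion follows from Lemma 1(i)–(ii). ∎

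**Proposition 1.** *Let $U_1,\dots,U_n\in\mathcal A$, and write*
$$F_{c,\vartheta}(z)=\sum_ac^ae^{\vartheta^az}U_a(z).$$
*Let $(c_j,\vartheta_j)_{j\in\mathcal J}$ be bounded in $\mathbb C^n\times\mathbb R^n$, and suppose that $x_j=\sup_{Q_j}|F_{c_j,\vartheta_j}|$ is flat. Then $F_{c_j,\vartheta_j}\to0$ pointwise along a subsequence.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. If $\liminf|c_j|=0$, there is nothing to prove. We may therefore assume $\inf|c_j|>0$.

*Step 1: eliminating the coefficients.* Put
$$M_\vartheta(z)=\big[(\partial_z+\vartheta^a)^kU_a(z)\big]_{0\le k<n,\ 1\le a\le n},\qquad P_\vartheta=\det M_\vartheta.$$
Then $P_\vartheta$ is a polynomial in $\vartheta$ with coefficients in $\mathcal A$. Let $E$ be the span of these coefficients, equipped with a Hermitian norm.

The derivatives of $F_{c,\vartheta}$ of orders $0,\dots,n-1$ form the vector $M_\vartheta(z)(c^ae^{\vartheta^az})_a$. On $Q_j'$, the entries of $M_{\vartheta_j}$ are bounded and $|(c_j^ae^{\vartheta_j^az})_a|$ is bounded below. Multiplying by the adjugate matrix and using Cauchy's estimates, we obtain $\sup_{Q_j'}|P_{\vartheta_j}|\le Cx_j$. Lemma 4 then gives
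$$\|P_{\vartheta_j}\|_E\le Ce^{2^j\delta_j}x_j.$$

*Step 2: moving the lags.* The function $\Phi(\vartheta)=\|P_\vartheta\|_E^2$ is a real polynomial. By Lemma 1, $\liminf\Phi(\vartheta_j)=0$, so its real zero set $\mathcal Z$ is nonempty.

The Łojasiewicz inequality [15] states that, on any compact set, $\operatorname{dist}(\vartheta,\mathcal Z)\le C\Phi(\vartheta)^\alpha$ for some $\alpha>0$. Let $\vartheta_j'$ be a point of $\mathcal Z$ nearest to $\vartheta_j$. Since $|z|\le C2^j$ on $Q_j$,
$$y_j:=|\vartheta_j-\vartheta_j'|+\sup_{Q_j}|F_{c_j,\vartheta_j'}|\le x_j+C2^j(e^{2^j\delta_j}x_j)^{2\alpha}.$$
By Lemma 1, $(y_j)$ is flat. After deleting indices we may also assume $y_j\to0$.

*Step 3: removing one function.* The Wronskian of the functions $e^{\vartheta^az}U_a$ is $e^{z\sum_a\vartheta^a}P_\vartheta$. At $\vartheta=\vartheta_j'$ it vanishes identically, so these functions are linearly dependent. Choose $v_j\in\mathbb C^n$ and an index $a_j$ with
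$$F_{v_j,\vartheta_j'}=0,\qquad\max_a|v_j^a|=v_j^{a_j}=1.$$
Replacing $c_j$ by the bounded vector $c_j-c_j^{a_j}v_j$ does not change $F_{c_j,\vartheta_j'}$, and it removes $U_{a_j}$ from the sum.

By Lemma 1(ii), we may assume that $a_j$ is constant. The induction hypothesis gives a subsequence along which $F_{c_j,\vartheta_j'}\to0$ pointwise. Since $\vartheta_j-\vartheta_j'\to0$, the same holds for $F_{c_j,\vartheta_j}$. ∎

### 6.3 Proof of Theorem 1(b) and (c)

Let $\xi\perp\mathcal H_T$ have $\|\xi\|_2\le1$ and density $u$. Put $u^+=u1_{(T,\infty)}$ and $U_a=\mathcal Lu_a^+\in\mathcal A$.

Let $c'$ be a unit vector with $\operatorname{sp}(c',\vartheta_j)\le\ell<T$. The function $w=\sum_ac'^au_a(\cdot+\vartheta_j^a)$ vanishes on $[s,s+T-\ell]$, where $s=-\min\{\vartheta_j^a:c'^a\ne0\}$. Moreover,
$$w1_{(s,\infty)}=\sum_ac'^au_a^+(\cdot+\vartheta_j^a).$$
Lemmas 2(i) and 3 therefore give
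$$\sup_{Q_j}|F_{c',\vartheta_j}|\le C\big(2^{j/2}(c'^\top\Sigma_jc')^{1/2}+e^{-\kappa2^j}\big).\tag{6}$$
The constants depend only on $d$, $T$, $\ell$ and the bound on the lags.

**(b)** Apply (6) to the vectors $c_j$ that define the limit relation. Lemma 1(i) and Proposition 1 show that $F_{c_j,\vartheta_j}\to0$ along a subsequence. Hence $F_{c,\vartheta}=0$, that is, $\sum_ac^au_a^+(\cdot+\vartheta^a)=0$.

The reversed process $B_T-B_{T-\cdot}$ satisfies (3) with lags $-\vartheta_j$. It has the same space $\mathcal H_T$, and relative to it $\xi$ has density $u(T-\cdot)$. Thus the same conclusion holds for $u1_{(-\infty,0)}$. Adding the two identities gives
$$\sum_ac^au_a(\cdot+\vartheta^a)=0\quad\text{a.e.}\tag{7}$$
Integrating (7), we get $E[\xi(Z_t-Z_s)]=0$. As $\xi$ was arbitrary, $Z_t-Z_s\in\mathcal H_T$.

**(c)** Choose $T_*<\ell<t<T$. The sequence $(\gamma_j(\ell))$ is flat, because $\gamma_j$ is nonincreasing. Applying Lemma 1(iii) to its minimizers and to the lags gives a limit relation $(c,\vartheta)$ of width $\ell$.

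Shift time in $Z$ so that the largest lag on the support of $c$ is zero, and put $b^a=c^a1_{\{\vartheta^a=0\}}$. The other lags on the support lie in $[-\ell,0)$. For $t'>t$ close to $t$, their contributions to $Z_{t'}-Z_t$ belong to $\mathcal H_t$. By (b), so does $Z_{t'}-Z_t$. Hence $b^\top(B_{t'}-B_t)\in\mathcal H_t$. Its variance is positive because $b\ne0$ and (3) contains the integral over $[-\pi,\pi]$. ∎

### 6.4 Proof of Theorem 1(a)

We need two standard tools. The second is Ingham's construction [13].

**Lemma 5.** *Fix $K,r\ge1$. Let $h$ be a possibly vector-valued $L^2$ function supported in $[-K,K]$. Let $L\ge1$, and let $I$ be $[x,x+L]$ or $[x-L,x]$. Then, with $C=C(K,r)$,*
$$\sup_{|\lambda-x|\le rL}|\hat h(\lambda)|\le e^{-rL}\|h\|+e^{CL}\|\hat h\|_{L^2(I)}.$$

*Proof.* Taking inner products with unit vectors reduces the claim to scalar $h$. Put $\beta=\|\hat h\|_{L^2(I)}$ and $G(z)=\int_0^z\hat h(x\pm L\zeta)\,d\zeta$, with the sign corresponding to $I$. Then $|G|\le\beta$ on $[0,1]$, and $|G|\le e^{CL}\|h\|$ on $|z|\le3r$.

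Apply the two-constants theorem [18, Section 4.3] in this disc slit along $[0,1]$. It gives $|G|\le\beta^\alpha(e^{CL}\|h\|)^{1-\alpha}$ on $|z|\le2r$, for some $\alpha=\alpha(r)\in(0,1)$. By Cauchy's estimate, $G'$ obeys the same bound on $|z|\le r$. The weighted arithmetic-geometric mean inequality finishes the proof. ∎

**Lemma 6.** *Let $A_j\ge0$ satisfy $\sum2^{-j}A_j<\infty$. For every $\eta>0$ there is a probability density $g$ on $[0,\eta]$ such that $|\hat g|\le Ce^{-A_j}$ on $\Lambda_j$ for all $j$.*

*Proof.* For each $j\ge j_1$, take $\lceil A_j\rceil+1$ independent uniform variables on $[0,2^{1-j}]$. Each has a characteristic function of modulus at most $1/\pi$ on $\Lambda_j$. For large $j_1$, the sum of all these variables is at most $\eta$. Let $g$ be its density. ∎

Choose $T<T'<\ell<T_*$, and write $\gamma_j=\gamma_j(\ell)$. For large $j$ we have $\gamma_j>0$, and the integers
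$$N_j=\lceil\log(1/\gamma_j)\rceil+2j$$
satisfy $\sum2^{-j}N_j<\infty$. We claim that there are $j_0$ and $C_0$ such that every $q\in L^2(\mathbb R;\mathbb R^d)$ supported in an interval of length $T'$ satisfies
$$\|q\|\le C\Big(\|\hat q\|_{L^2[-\pi,\pi]}+\sum_{j\ge j_0}e^{C_0N_j}\beta_j\Big),\qquad\beta_j:=\|\Sigma_j^{1/2}D_j\hat q\|_{L^2(\Lambda_j)}.\tag{8}$$

To prove this, translate the interval to $[0,T']$. Put $q_j=(q_a(\cdot+\vartheta_j^a))_a$ and $h_j=\Sigma_j^{1/2}q_j$. These functions have supports in a fixed interval, and $\beta_j=\|\hat h_j\|_{L^2(\Lambda_j)}$.

Let $\eta=\min\{1,(\ell-T')/2\}$, $N=N_j$ and $L=2eN/\eta$. Consider the partition of unity
$$\phi_k=1_{[k\eta,(k+1)\eta)}*\rho_{N,\eta},\qquad k\in\mathbb Z.$$
Only boundedly many products $\phi_kq_j$ are nonzero. If coordinates $a$ and $b$ of $\phi_kq_j$ are both nonzero, then $|\vartheta_j^a-\vartheta_j^b|\le T'+2\eta\le\ell$. The definition of $\gamma_j$, applied to real and imaginary parts, therefore gives
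$$|\widehat{\phi_kq_j}(\lambda)|\le\gamma_j^{-1/2}|\widehat{\phi_kh_j}(\lambda)|.$$
Summing over $k$ and using (5), we find
$$|\hat q(\lambda)|=|\hat q_j(\lambda)|\le C\gamma_j^{-1/2}\Big(L\sup_{|\mu-\lambda|\le L}|\hat h_j(\mu)|+e^{-N}\|q\|\Big).$$

For large $j$ we have $L\le2^j$. Every $\lambda\in\Lambda_j$ is then an endpoint of an interval of length $L$ inside $\Lambda_j$. Lemma 5 with $r=1$ yields
$$\sup_{\Lambda_j}|\hat q|\le C\gamma_j^{-1/2}\big(e^{-N}\|q\|+e^{CN}\beta_j\big).$$
By the choice of $N_j$, for a suitable $j_0\ge1$,
$$\|\hat q\|_{L^2(\Lambda_j)}\le2^{-j}\|q\|+e^{C_0N_j}\beta_j\qquad(j\ge j_0).$$

For the remaining frequencies, Lemma 5 with $x=0$, $L=1$ and large $r$ gives
$$\|\hat q\|_{L^2(|\lambda|\le2^{j_0}\pi)}\le\|q\|+C\|\hat q\|_{L^2[-\pi,\pi]}.$$
Add these inequalities. The terms in $\|q\|$ total at most $2\|q\|$, whereas $\|\hat q\|=\sqrt{2\pi}\|q\|$. This proves (8).

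Now let $0<\eta'<T'-T$. Lemma 6 gives a density $g$ on $[0,\eta']$ with $|\hat g|\le C2^{-j}e^{-C_0N_j}$ on $\Lambda_j$ for $j\ge j_0$. For $p$ supported in $[0,T]$, apply (8) to $q=p*g(-\cdot)$. By (3),
$$\|p*g(-\cdot)\|\le C\|B(p)\|_2.$$
Consequently, for $0\le t<T$ and $\phi\in L^2([t,T];\mathbb R^d)$,
$$\Big|\int p\cdot(g*\phi)\Big|\le C\|\phi\|\,\|B(p)\|_2.$$
Thus $g*\phi$ agrees on $[0,T]$ with the density of some $\xi$. It vanishes on $[0,t]$, so $\xi\perp\mathcal H_t$. Finally, $g*\phi\to\phi$ in $L^2$ as $\eta'\to0$, and Lemma 2(ii) applies. ∎

### 6.5 Proofs of Theorem 2 and Corollary 1

Let $\epsilon_j\in\{-1,1\}$ satisfy $\epsilon_jR_j=|R_j|$. For $c_j=(-\epsilon_j,1)/\sqrt2$ we have $c_j^\top\Sigma_jc_j=1-|R_j|$.

Fix $\ell\in(T_*,T)$. By Lemma 1, there is a set $\mathcal J$ on which $|\theta_j|\le\ell$, the sequence $(1-|R_j|)$ is flat, and $(R_j,\theta_j)\to(\epsilon,\theta)$ with $|\epsilon|=1$. This gives a limit relation with
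$$\sqrt2\,Z_t=B^2_{t+\theta}-\epsilon B^1_t.$$
By Theorem 1(b), its increments lie in $\mathcal H_T$. Write $r_j=r_j(\epsilon,\theta)$ and $\Delta_j=\theta_j-\theta$.

**Proof of Theorem 2(a).** Here $(r_j)$ is flat. Let $\xi\perp\mathcal H_T$ have $\|\xi\|_2\le1$ and density $(u_1,u_2)$. By (7), $u_2(\cdot+\theta)=\epsilon u_1$. Lemma 2(i) then gives
$$\|m_j\hat u_1\|_{L^2(\Lambda_j)}\le C(1-|R_j|)^{1/2},\qquad m_j(\lambda)=\epsilon e^{i\Delta_j\lambda}-\epsilon_j.$$

Suppose $r_j\le1/2$, and put $n_j=|\epsilon-\epsilon_j|+|\Delta_j|$. The denominator of $r_j$ is at most $1-|R_j|+n_j^2$. Hence $n_j>0$ and $1-|R_j|\le2r_jn_j^2$. We claim that
$$\operatorname{Leb}\{\lambda\in\Lambda_j:|m_j(\lambda)|\le sn_j\}\le C4^js\qquad(s>0).\tag{9}$$

For $\Delta_j\ne0$, the function $|m_j|$ is at least $2|\Delta_j|/\pi$ times the distance to its zeros. These zeros are separated by $2\pi/|\Delta_j|\ge1/C$. This proves (9) when $\epsilon_j=\epsilon$, and also when $|\Delta_j|>2^{-j-2}$. In the remaining case $|m_j|\ge\sqrt2$ on $\Lambda_j$, and (9) is immediate.

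Splitting $\Lambda_j$ according to (9) and using the Schwarz inequality, we get
$$\|\hat u_1\|_{L^1(\Lambda_j)}\le C2^j\big(s^{1/2}+r_j^{1/2}/s\big).$$
Take $s=r_j^{1/3}$, or let $s\downarrow0$ if $r_j=0$. Then $\|\hat u_1\|_{L^1(\Lambda_j)}\le C2^jr_j^{1/6}$. This bound is trivial when $r_j>1/2$, so it holds for all $j$.

By Lemmas 1, 3 and 4, $u_1$ vanishes on $(T,\infty)$. By reflection it vanishes on $(-\infty,0)$. Hence $u_1=u_2=0$, and $\xi=0$. ∎

**Proof of Theorem 2(b).** For any pair other than $(\epsilon,\theta)$, the denominator of $r_j$ has a positive limit along $\mathcal J$, so that pair is not persistent. The persistent pair is therefore $(\epsilon,\theta)$, whichever $\ell$ was chosen. Thus $|\theta|\le T_*$. Conversely, $(\gamma_j(\ell'))$ is flat along $\mathcal J$ for every $\ell'>|\theta|$. Hence $|\theta|=T_*$.

It remains to treat the leader. By symmetry assume $\theta\ge0$. Choose $j_0$ so that $r_j>0$ for $j\ge j_0$. For $y\in\mathbb C^2$,
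$$|\Sigma_j^{1/2}y|^2\ge\tfrac12(1+\epsilon R_j)|y_1+\epsilon y_2|^2,\qquad|\Sigma_j^{1/2}y|^2\ge(1-|R_j|)|y|^2.$$
Also $1+\epsilon R_j\ge r_j$ and $1-|R_j|\ge r_j\Delta_j^2$. Taking $y=D_j\hat p$, we obtain on $\Lambda_j$, for $j\ge j_0$,
$$|\hat p_1+\epsilon e^{i\theta\lambda}\hat p_2|\le|y_1+\epsilon y_2|+|\lambda\Delta_j||y_2|\le C2^jr_j^{-1/2}|\Sigma_j^{1/2}D_j\hat p|.\tag{10}$$
Since $(r_j)$ is not flat, Lemma 6 gives a density $g$ on $[0,\eta]$, for any $\eta\in(0,1)$, with $|\hat g|\le C2^{-j}r_j^{1/2}$ on these bands.

Fix $0\le t<T'$ and $\phi\in L^2([t,T'])$, extended by zero. Let $P$ be multiplication by the indicator of $I=[-\theta-1,T']$, and let $\Pi$ be the projection onto frequencies $|\lambda|\le2^{j_0}\pi$. The positive contraction $P\Pi P$ is compact. It does not have the eigenvalue $1$, since band-limited functions are analytic. We can therefore define
$$\tilde\phi=(1-\Pi)(1-P\Pi P)^{-1}\phi.$$
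This function equals $\phi$ on $I$, and $\Pi\tilde\phi=0$.

Put $v=g*\tilde\phi$. By (10), Parseval's identity and the Schwarz inequality, $u=(v,\epsilon v(\cdot-\theta))$ satisfies $|\int p\cdot u|\le C\|B(p)\|_2$ for all $p$. Hence $u$ is a density. As $v=g*\phi$ on $[-\theta,T']$, both coordinates of $u$ vanish on $[0,t]$. Let $\eta\to0$ and apply Lemma 2(ii) to $B^1$. ∎

**Proof of Corollary 1.** CFS of $B$ is preserved under the usual augmentation of the filtration, and it implies that $S$ has a consistent price system for every positive proportional cost. See [9, Lemma 2.4 and Propositions 2.3, 2.6, 2.7], which build on [1, 7]. Theorem 1(a) thus gives the first assertion.

Let $T>T_*$. The limit relations found above have $c$ proportional to $(-\epsilon,1)$. In Theorem 1(c) we may therefore take $b$ to be $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$. Put $Y=b^\top(B_{t'}-B_t)$ and $x_a=S^a_{t'}/S^a_t$.

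Open a position at $t$ only on the event $\{e^Y>k^4\}$, which belongs to $\mathcal F_t$ and has positive probability. Close it at $t'$. Measuring positions by their value at $S_t$, proceed as follows.

- If $b$ is the $a$-th unit vector, buy an amount $1$ of asset $a$. The gain is $e^Y/k-k>0$.
- If $b=(1,1)$, buy an amount $1$ of each asset. The gain is $(x_1+x_2)/k-2k\ge2e^{Y/2}/k-2k>0$.
- If $b=(1,-1)$, buy an amount $1$ of the first asset and sell an amount $k^2$ of the second. The gain is $x_2(e^Y/k-k^3)>0$. ∎

### 6.6 Proof of Theorem 3

Put $\omega=2^J$. Constants in this subsection do not depend on $J$.

**Upper bound.** Fix $a$. For each $J$, choose $\xi\perp\mathcal H_T$ with $\|\xi\|_2\le1$ whose density $u$ satisfies
$$\operatorname{Var}(B_t^a\mid\mathcal F_T)=\Big(\int_T^tu_a\Big)^2.$$
Define $U_1,U_2$ as in Section 6.3, and let $\mathbb D(R)=\{z:\operatorname{Re}z\ge1,\ |z-1|\le R\}$.

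We say that a function $G$, depending on $J$, has *delay $\sigma$* if there are $C,r>0$ such that $|G(z)|\le Ce^{-\sigma\operatorname{Re}z}$ on $\mathbb D(r\omega)$ for all large $J$. Both $U_1$ and $U_2$ have delay $T$. We first show that they have every delay.

Suppose they have delays $\sigma_1,\sigma_2$, with a common $r$. Take $k$ with $|\bar R_k|=1$ and $2^{4-k}\le r$. Put
$$j=J-k+1,\qquad F_k=e^{\bar\theta_kz}U_2-\bar R_kU_1,\qquad\sigma=\min\{\sigma_1,\sigma_2-\bar\theta_k\}.$$
The function $e^{\sigma z}F_k$ is bounded on $\mathbb D(8\cdot2^j)$. By (6), it is at most $Ce^{-\kappa2^j}$ in modulus on $\Gamma_j$.

By scaling and Hopf's lemma, the harmonic measure of $\Gamma_j$ in $\mathbb D(8\cdot2^j)$ is at least $c_02^{-j}(\operatorname{Re}z-1)$ for $z\in\mathbb D(2^j)$, where $c_0>0$ is absolute. The two-constants theorem shows that $F_k$ has delay $\sigma+\kappa'$, with $\kappa'=c_0\kappa$. This gain does not depend on $k$, $r$, $\sigma_1$ or $\sigma_2$.

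By hypothesis, we can choose two such indices $k,l$ with different parameters and $\bar\theta_k\le\bar\theta_l$. We have
$$e^{-\bar\theta_kz}F_k-e^{-\bar\theta_lz}F_l=(\bar R_le^{-\bar\theta_lz}-\bar R_ke^{-\bar\theta_kz})U_1,$$
$$\bar R_kF_k-\bar R_lF_l=(\bar R_ke^{\bar\theta_kz}-\bar R_le^{\bar\theta_lz})U_2.$$
For $\operatorname{Re}z\ge1$, the factors in parentheses have moduli at least $C^{-1}e^{-\bar\theta_k\operatorname{Re}z}$ and $C^{-1}e^{\bar\theta_l\operatorname{Re}z}$, respectively. Therefore $U_1$ and $U_2$ have the respective delays
$$\min\{\sigma_1,\sigma_2-\bar\theta_k\}+\kappa',\qquad\min\{\sigma_1+\bar\theta_l,\sigma_2\}+\kappa'.$$

If $\sigma_2-\sigma_1\ge\bar\theta_k$, we can raise $\sigma_1$ by $\kappa'$. Otherwise we can raise $\sigma_2$ by $\kappa'$. Starting from $(T,T)$, this procedure keeps $|\sigma_1-\sigma_2|\le\delta+\kappa'$. After finitely many steps, both delays exceed $t+1$. Fix the corresponding $r$.

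Let $N=\lfloor r\omega/(4e)\rfloor$, $\rho=\rho_{N,1}$ and $\chi(s)=\int_{s-t}^\infty\rho$. Thus $\chi=1$ on $(-\infty,t]$. Parseval's identity and the symmetry $\rho(s)=\rho(1-s)$ give
$$\widehat{\chi u_a^+}(\mu)=\frac1{2\pi i}\int_{\operatorname{Re}z=1}U_a(z)e^{(t+1)\zeta}\frac{\mathcal L\rho(\zeta)}{\zeta}\,dz,\qquad\zeta=z-i\mu.$$
For $|\mu|\le r\omega/2$, replace the diameter of $\mathbb D(r\omega)$ by its arc. On the new contour $|\zeta|\ge r\omega/2$, so $|\mathcal L\rho(\zeta)|\le e^{-N}$.

Use the delay bound on the arc and the Schwarz inequality on the two rays. This gives $|\widehat{\chi u_a^+}(\mu)|\le Ce^{-N}$. Since $|\hat1_{[T,t]}(\mu)|\le2/|\mu|$, another application of Parseval's identity yields
$$\Big|\int_T^tu_a\Big|\le C\omega e^{-N}+C\omega^{-1/2}.$$
This proves the upper bound for large $J$. The remaining values of $J$ are absorbed in the constant.

**Lower bound.** Let $p$ be supported in $[0,T]$. Put $q=1_{[0,t]}-p_a$ and $\beta=\|\hat q\|_{L^2(|\lambda|>2\pi\omega)}$. Since $f_J$ vanishes at these frequencies,
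$$E[(B^a_t-B(p))^2]\ge\beta^2/(2\pi).$$
Lemma 5 with $x=L=2\pi\omega$ and $r=2$ gives $\|q\|\le e^{C\omega}\beta$.

Take $\eta=t-T$ and $N=\lceil C'\omega\rceil$. Choose $C'$ so large that $e^{-N}\|q\|\le\beta$ and $L:=2eN/\eta\ge2\pi\omega$. Put $\rho=\rho_{N,\eta}$ and $\chi=1_{[T,t+1]}*\rho$.

The distributional derivative of $\chi q$ is $\rho(\cdot-T)$ minus the unit mass at $t$. By (5), $|\widehat{\chi q}(\lambda)|\ge1/(2|\lambda|)$ for $|\lambda|\ge L$. Hence
$$\|\widehat{\chi q}\|_{L^2(|\lambda|>2L)}\ge(4L)^{-1/2}.$$

To bound this norm from above, split $q$ into its frequencies above and below $2\pi\omega$. The high-frequency part contributes at most $\beta$, because $0\le\chi\le1$. The low-frequency part reaches $|\lambda|>2L$ only through the values of $\hat\chi$ outside $[-L,L]$. By (5) and Young's inequality, it contributes at most $Ce^{-N}\|q\|\le C\beta$.

Thus $\beta^2\ge1/(C\omega)$, uniformly in $p$. Taking the infimum over $p$ completes the proof. ∎
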